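\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{cor}[theorem]{Corollary}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{question}[theorem]{Question}
\newtheorem{openprob}[theorem]{Open Problem}
\theoremstyle{definition}
\newtheorem{defn}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\cost}{\mathrm{cost}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\polylog}{\mathrm{polylog}}
\newcommand{\cnt}{\mathrm{cnt}}
\newcommand{\Mm}{\mathcal{M}}
\newcommand{\FF}{\mathbb{F}}
\newcommand{\eps}{\varepsilon}

\title{The Cost of Determinism for Small-Space Online Facility Location}
\author{Claude}
\date{Autonomous unpublished manuscript}

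\begin{document}
\maketitle

\begin{abstract}
In online facility location, each arriving point is either made a facility, at a uniform price, or routed to one. The randomized Meyerson sketch attains the optimal competitive ratio $\Theta(\log n/\log\log n)$ on $n$ points while storing only its $K$ facilities. The known deterministic algorithm with this ratio stores up to $n$ points. We determine what a deterministic algorithm can achieve with $s$ words per open facility, for $\log^{15}n\le s\le n$, when $n$ is known and distances can be evaluated only among stored and arriving points. In general metrics the optimal ratio is $\Theta(\log n/\log\log s)$. In general semi-metrics, where the triangle inequality holds up to a fixed factor $\alpha>1$, it is $2^{\Theta(\min\{\sqrt{\log n},\,\log n/\log s\}+\log\log n)}$. Both lower bounds persist with $sK^{O(1)}$ stored points and unlimited other memory.

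With $\poly(K,\log n)$ memory, the best deterministic ratio is therefore $\Theta(\log n/\log\log\log n)$ in metrics and $2^{\Theta(\sqrt{\log n})}$ in semi-metrics. A randomized sketch of that size is $O(\log n/\log\log n)$-competitive in both, even on adaptively chosen inputs. These results settle the deterministic case of a question of Cohen, Gribelyuk, Manurangsi and Stemmer.
\end{abstract}

\section{Introduction}

An instance of \emph{online facility location} (OFL) consists of a price $f>0$ and a stream $x_1,x_2,\dots$ of at most $n$ points of a space $(\Mm,d)$. Each point is served on arrival. The algorithm either opens a facility there for $f$, or pays the distance to the nearest open facility. With $K$ facilities and routing cost $Q$, it pays $C=fK+Q$. Its \emph{competitive ratio} is the worst-case ratio of its (expected) cost to
\[
\OPT=\min_{\emptyset\ne F\subseteq\Mm}\cost(F),\qquad \cost(F)=f|F|+\sum_t d(x_t,F).
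\]

\subsection{Randomness and Memory in Facility Location}

Meyerson's sketch \cite{Mey01} opens a point at distance $D$ from the current facilities with probability $\min\{1,D/f\}$. It remembers nothing but the facilities. Fotakis \cite{Fot08} showed that its ratio is $\Theta(\log n/\log\log n)$ and that no online algorithm does better. He also attained this ratio deterministically, with an algorithm that retains its unsatisfied demands and may need linear memory. Anagnostopoulos, Bent, Upfal and Van Hentenryck \cite{ABUV04} gave a simple deterministic $O(\log n)$-competitive algorithm, which relies on a hierarchical partition of a Euclidean region.

Determinism has been studied more closely for $k$-median. Guha et al.\ \cite{GMMMO03} gave a deterministic one-pass $2^{O(1/\eps)}$-approximation in space $n^{\eps}$. Costa and Farokhnejad \cite{CF25} gave a deterministic offline $O(\log(n/k))$-approximation in $\widetilde O(nk)$ time. Chang \cite{Cha16}, Bateni et al.\ \cite{BEF23}, and \cite{CF25} proved lower bounds of order roughly $\log n/\log q$ for deterministic algorithms making $q$ distance queries per point. For polylogarithmic $q$, this is no larger than the ratio that every OFL algorithm already incurs.

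\subsection{Deterministic Sketches and Adaptive Inputs}

Cohen, Gribelyuk, Manurangsi and Stemmer \cite{CGMS26} studied the Meyerson sketch when the stream is generated in response to its decisions. They compared this run with a \emph{replay} of the same stream with new coins. The worst-case ratio of the two expected costs, the \emph{adaptivity gap}, is $\Theta(\log\Delta/\log\log\Delta)$ in either direction, where $\Delta$ is the aspect ratio. For polynomial $\Delta$, they deduced a competitive ratio of $O((\log n/\log\log n)^2)$ on adaptive streams. Their upper bounds also hold in \emph{$\alpha$-semi-metrics}, where $d(x,z)\le\alpha(d(x,y)+d(y,z))$.

They asked for a sketch with $\poly(K,\log n)$ space, the optimal ratio, and smaller gaps. A deterministic sketch has gap exactly $1$, but they noted that none of this size was known even to beat $(\log n/\log\log n)^2$. Without a memory bound, any guarantee against adaptive inputs and the offline optimum can be made deterministic \cite{BBKTW94}. We ask what happens with one.

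\begin{question}\label{q}
What is the best competitive ratio of a deterministic OFL algorithm, as a function of its memory?
\end{question}

\subsection{Overview of the Model and Results}

We use the \emph{oracle model} (Section~\ref{sec:model}). An algorithm stores some past points and can evaluate distances among them and the arriving point. This is the access that the Meyerson sketch uses. The bound $n$ is known and is assumed sufficiently large. We answer Question~\ref{q} for all memory sizes from $\log^{15}n$ words per facility upward.

\begin{theorem}[Metrics; see Theorems~\ref{thm:upper} and~\ref{thm:lowmetric}]\label{thm:intro1}
Let $\log^{15}n\le s\le n$. In the oracle model, there is a deterministic algorithm that uses at most $sK$ words and is
$O(\log n/\log\log s)$-competitive in every metric. For every fixed $c\ge1$, every deterministic algorithm that stores at most $sK^c$ points has ratio $\Omega(\log n/\log\log s)$ over general metrics.
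\end{theorem}

The lower bound survives when the algorithm knows the whole metric space, provided it stores only input points and a number of bits fixed before the space is chosen (Corollary~\ref{cor:known}).

The Meyerson sketch has the same asymptotic ratio for every constant $\alpha$. For deterministic sketches, any $\alpha>1$ changes the answer.

\begin{theorem}[Semi-metrics; see Theorems~\ref{thm:upper} and~\ref{thm:lowsemi}]\label{thm:intro2}
Fix $\alpha>1$, let $\log^{15}n\le s\le n$, and put
\[
\psi=\min\Bigl\{\sqrt{\log n},\ \frac{\log n}{\log s}\Bigr\}.
\]
In the oracle model, there is a deterministic algorithm that uses at most $sK$ words and has ratio
$O(\log n/\log\log s)+2^{O(\psi)}\sqrt{\log s}$ in every $\alpha$-semi-metric. For every fixed $c\ge1$, every deterministic algorithm that stores at most $sK^c$ points has ratio $2^{\Omega(\psi+\log\log n)}$ over general $\alpha$-semi-metrics.
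\end{theorem}

The bounds in Theorem~\ref{thm:intro2} match up to the constant in the exponent. They also apply to a true metric whose distances are reported with a fixed relative error, such as $1\%$ (Remark~\ref{rem:approx}). The two theorems have the following consequences for deterministic algorithms in the oracle model.

\begin{center}
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{lcc}
 & metrics & fixed $\alpha>1$\\\hline
best ratio with $\poly(K,\log n)$ memory & $\Theta\bigl(\frac{\log n}{\log\log\log n}\bigr)$ & $2^{\Theta(\sqrt{\log n})}$\\
words per facility for ratio $O\bigl(\frac{\log n}{\log\log n}\bigr)$ & $2^{(\log n)^{\Theta(1)}}$ & $n^{\Theta(1/\log\log n)}$
\end{tabular}
\end{center}

In metrics, $2^{(\log n)^{\eps}}$ words per facility give the optimal ratio for every fixed $\eps\in(0,1)$. So $n^{o(1)}$ words per facility can replace the linear memory of \cite{Fot08}, but the sketch requested in \cite{CGMS26} cannot be deterministic.

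For comparison, Proposition~\ref{prop:rand} gives a randomized sketch that, with high probability, uses $O(K\log^2n)$ words and is $O(\log n/\log\log n)$-competitive on adaptive streams, for every fixed $\alpha$. Hence the derandomization of \cite{BBKTW94} cannot preserve memory. If this sketch may open redundant facilities, its adaptivity gaps can also be made constant. That answers the question of \cite{CGMS26} as literally posed, although only by overspending on easy streams.

\subsection{Technical Overview}

\paragraph{Upper bounds.}
The algorithm maintains a small growing set $Y$ of past points that is close to the stream on average.
\begin{itemize}
\item \textbf{From a summary to facilities.} Each point deposits its cost at the nearest point of $Y$. A facility opens when nearby deposits reach $f$. If the total distance to $Y$ is $R\cdot\OPT$, the ratio is $O(\log_\mu n+\mu^2R)$ for any $\mu\ge2$. This adapts the potential rule and phase analysis of \cite{Fot08}. In metrics we get $R=O(\log n/\log s)$. We can then afford $\mu\approx(\log s)^{1/4}$, which explains the $\log\log s$.
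\item \textbf{A hierarchy of caches.} Stored points climb through caches, serving a larger radius at each level. They are tested against newly arriving points, so in a metric the radius grows additively. The offline algorithm of \cite{CF25} similarly gets an additive loss by testing candidates on the original points. We cannot revisit those points, and use later arrivals instead.
\item \textbf{Choosing whom to promote.} A point may be close to many cached candidates. Crediting all of them promotes too many, while crediting only one lets a cluster spread its credit and go unnoticed. We treat this as a streaming hitting-set problem. We solve it with multiplicative weights, in the style of \cite{Lit88,BG95}, and round by tracking all shifts of a small-bias set.
\item \textbf{Errors do not compound.} Every promotion is charged to outliers or to a newly covered cluster. The levels can therefore be far apart even when the caches are small. This gives the bound $2^{O(\sqrt{\log n})}$ in semi-metrics.
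\end{itemize}

\paragraph{Lower bounds.}
As in \cite{Cha16,BEF23,CF25}, we choose the unqueried distances after seeing the run.
\begin{itemize}
\item \textbf{A drifting stream.} The $u$th and $v$th points appear to be at distance $\log(1+|u-v|)$ in the metric case, and $|u-v|^\gamma$ in the semi-metric case.
\item \textbf{A hidden hub.} Only a point kept for a long time can witness the drift, and few points are kept that long. Most other points can be placed close to one hub without changing any distance the algorithm saw.
\item \textbf{More phases.} In metrics we hide the hub inside every phase of a nested construction in the style of \cite{Fot08}. The scale then needs to shrink only by $\log s$ per phase, instead of $\log n$.
\end{itemize}

\paragraph{Roadmap.}
Section~\ref{sec:model} gives the model and Section~\ref{sec:open} the opening rule. Section~\ref{sec:upper} constructs the summary and proves the upper bounds. Section~\ref{sec:lower} proves the lower bounds. Section~\ref{sec:rand} treats randomized sketches, and Section~\ref{sec:disc} lists open problems.

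\section{The Model}\label{sec:model}

An \emph{$\alpha$-semi-metric} is a symmetric function $d\ge0$ that vanishes exactly on the diagonal and satisfies $d(x,z)\le\alpha(d(x,y)+d(y,z))$. A metric has $\alpha=1$. The endpoints of a path with at most three hops are at distance at most $\alpha^2$ times its length.

Logarithms are base $2$ unless written $\ln$. Hidden constants, and the threshold above which $n$ is large, depend only on $\alpha$ and $c$. Throughout, $L=\lceil3\log n\rceil$. We write $S_t$, $K_t$ and $Q_t$ for the facility set, the number of openings and the routing cost after step $t$.

\begin{defn}[Oracle model]
Before step $t$, the algorithm holds a set $Z_{t-1}$ of \emph{stored} past arrivals, which includes its facilities. It may evaluate $d$ on pairs from $Z_{t-1}\cup\{x_t\}$, and learns nothing else about the points. It serves $x_t$ and then chooses $Z_t\subseteq Z_{t-1}\cup\{x_t\}$. It is \emph{$(s,c)$-bounded} if always $|Z_t|\le sK_t^c$.
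\end{defn}

Our lower bounds allow unlimited computation and numerical memory, and allow facilities to be opened at any stored point. Our algorithms open only at the arriving point, and all their memory is counted. As in \cite{CGMS26}, a word holds a point, a distance or cost, or an integer of logarithmic length.

\section{Opening Facilities from a Summary}\label{sec:open}

Suppose another procedure maintains a growing set $Y$ of past points, equal to $Y_t$ after it has read $x_t$. Put
\[
D_t=\min\{f,d(x_t,S_{t-1})\},\qquad e_t=\min\{f,d(x_t,Y_t)\},
\]
with $d(x,\emptyset)=\infty$. Fix $\mu\ge2$ and let $\Gamma=5\alpha^3$.

\medskip\noindent\textbf{The opening rule.}
Keep a \emph{clock}, and a \emph{deposit} at each point of $Y$, all initially zero. If $D_t=0$, route $x_t$ for free. Otherwise:
\begin{enumerate}
\item Add $D_t$ to the clock. If $Y_t\neq\emptyset$, also deposit $D_t$ at a point $y_t\in Y_t$ nearest to $x_t$.
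\item If the deposits within distance $D_t/(\Gamma\mu)$ of $x_t$ total at least $f$, erase them.
\item If the clock is at least $f$, reset it to zero.
\item Open a facility at $x_t$ if the test in 2 or in 3 succeeded. Otherwise route $x_t$.
\end{enumerate}

\begin{lemma}[Charging lemma]\label{lem:charge}
At all times $Q_t\le fK_t$. Consider an interval of steps that starts with no deposits and during which $Y$ only grows. For every nonempty $F\subseteq\Mm$, the rule opens at most $1+\frac2f\sum_tD_t$ facilities in the interval, and
\[
\sum_tD_t\le f+\Gamma^2\mu^2\sum_t\bigl(d(x_t,F)+e_t\bigr)+2f|F|\lceil\log_\mu n\rceil ,
\]
where the sums range over the interval. These statements remain true if further arriving points are opened for other reasons.
\end{lemma}

\begin{proof}
A routed point pays $D_t$ and leaves the clock below $f$. The first step resets the clock, and every reset opens a facility. Hence $Q_t\le fK_t$. Each erasure or reset consumes at least $f$, and the clock starts the interval below $f$. This gives the bound on openings.

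Write $\rho_t=d(x_t,F)$. Call step $t$ \emph{cheap} if $D_t\le f/n$ or $D_t\le\Gamma^2\mu^2\max\{\rho_t,e_t\}$. Cheap steps account for the first two terms. Group the other steps by the nearest point of $F$ and by the index $j\in\{1,\dots,\lceil\log_\mu n\rceil\}$ for which
\[
\lambda<D_t\le\mu\lambda,\qquad\lambda=f\mu^{-j}.
\]
It suffices to show that $\sum D_t<2f$ within each group.

Fix a group. Its steps satisfy $\rho_t,e_t<\lambda/(\Gamma^2\mu)$, and so $e_t=d(x_t,y_t)$. For steps $t\le t'$ of the group,
\begin{equation}\label{eq:near}
d(x_{t'},y_t)\le\alpha^2(\rho_{t'}+\rho_t+e_t)\le\frac{\lambda}{\Gamma\mu}<\frac{D_{t'}}{\Gamma\mu}.
\end{equation}
Suppose the deposit made at a step $t$ of the group is erased at step $u\ge t$. If $u>t$, then $d(x_t,S_{u-1})\le D_t$. The path from $x_u$ through $y_t$ and $x_t$ then gives
\[
D_u\le\alpha^2\Bigl(\frac{D_u}{\Gamma\mu}+e_t+D_t\Bigr)\le\frac{D_u}2+2\alpha^2D_t .
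\]
Thus $D_u\le4\alpha^2\mu\lambda$, which also holds if $u=t$. It follows that $d(x_u,y_t)\le4\alpha^2\lambda/\Gamma$. The point $x_u$ is opened, so a step $t'>u$ of the group would have
\[
D_{t'}\le\alpha\bigl(d(x_{t'},y_t)+d(y_t,x_u)\bigr)\le5\alpha^3\lambda/\Gamma=\lambda,
\]
a contradiction.

So no deposit of the group is erased before the group's last step. At its second-to-last step, if there is one, all its deposits so far are counted in test 2, by \eqref{eq:near}. They therefore total less than $f$. The last step adds at most $f$.
\end{proof}

\section{The Deterministic Sketch}\label{sec:upper}

We build the summary in three layers: a combinatorial detector, a cover for one radius, and a union of covers over all radii.

\subsection{The Detector}

A \emph{detector} with $m$ slots reads sets $N_1,\dots,N_T\subseteq[m]$, where $T\le n$. After reading $N_t$ it reports a set $O_t\subseteq[m]$. In our application, $N_t$ lists the cached points near an arrival. Once one of them is reported, that arrival's cluster stops reaching the detector. The next definition describes the steps that a cluster can contribute.

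\begin{defn}[Thread]
A nonempty set $I\subseteq[T]$ is a \emph{thread} if
\begin{enumerate}
\item[(a)] some slot belongs to $N_t$ for all $t\in I$; and
\item[(b)] $N_t\cap O_u=\emptyset$ whenever $t\in I$ and $t\le u<\max I$.
\end{enumerate}
It is \emph{caught} if $N_t\cap O_u\neq\emptyset$ for some $t\in I$ and $u\ge t$.
\end{defn}

\begin{lemma}[Detector]\label{lem:det}
Let $m$ be a power of two with $4m\le2^L$, let $\theta\ge1$ be an integer, and let $B=2^{11}L^8$. There is a deterministic detector with $O(mL)$ words and $m\cdot\poly(L)$ time per step with the following property. Take any $k$ disjoint threads, of which $k'$ are caught, and suppose that $z$ steps belong to none of them. Then
\[
\text{(i)}\quad T\le2z+2kL^2\theta,\qquad\qquad
\text{(ii)}\quad\sum_t|O_t|\le B\,(z/\theta+k').
\]
\end{lemma}

We call $\theta$ the \emph{threshold}. Put $p=\log(4m)$, $\eps=1/(4L)$ and $\delta=1/(16L^2)$. We use a standard consequence of small-bias sets.

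\begin{fact}\label{fact:hit}
For each integer $i\ge0$ there is a set $G_i\subseteq\FF_2^p$ of size at most $2^{i+8}L^4$, constructible in time $m\cdot\poly(L)$, with the following property. If $A\subseteq\FF_2^p$ and $|A|\ge m/2^i$, then $(w+G_i)\cap A=\emptyset$ for at most a $\delta$ fraction of the shifts $w\in\FF_2^p$.
\end{fact}

\begin{proof}
If $2^{i+8}L^4\ge4m$, take $G_i=\FF_2^p$. Otherwise let $\xi^2=\delta2^{-i-2}$. Alon, Goldreich, H{\aa}stad and Peralta \cite{AGHP92} construct a multiset $G\subseteq\FF_2^p$ of size at most $4p^2/\xi^2$ on which every nontrivial character has average at most $\xi$ in absolute value. Each element is computable in time $\poly(p,\log(1/\xi))$. Here $4p^2/\xi^2\le2^{i+8}L^4$.

Let $A$ have density $a\ge2^{-i-2}$. The function $w\mapsto\mathbb{E}_{g\in G}\mathbf 1_A(w+g)$ has mean $a$. By Parseval's identity, its variance is at most $\xi^2a$. By Chebyshev's inequality, it vanishes on at most a fraction $\xi^2/a\le\delta$ of the shifts. Let $G_i$ be the support of $G$.
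\end{proof}

\noindent\textbf{Construction.}
For each \emph{scale} $i=0,\dots,L-1$, cut the steps into consecutive \emph{blocks} of length $2^i\theta$. Each block $J$ of scale $i$ runs the following procedure from scratch.

Every slot $y$ has a counter $\cnt(y)$, initially zero, and owns $2^{\lfloor\cnt(y)/\theta\rfloor}$ \emph{tickets}. Tickets are distinct elements of $\FF_2^p$ and never change owner. Every shift $w\in\FF_2^p$ has a score, initially zero.
\begin{itemize}
\item Step $t$ is \emph{light} in $J$ if the slots of $N_t$ own fewer than $m/2^i$ tickets in total. In that case, increment $\cnt(y)$ for all $y\in N_t$, and issue unused tickets as required.
\item Otherwise $t$ is \emph{heavy} in $J$. Increment the score of each $w$ for which $w+G_i$ contains no ticket of a slot in $N_t$.
\item After its last step, $J$ \emph{fires} if it had at least $(i+1)\eps|J|$ heavy steps. It then picks a shift $w$ of least score and reports the owners of the tickets in $w+G_i$. A completed block that does not fire is \emph{silent}.
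\end{itemize}
The set $O_t$ is the union of the reports made at step $t$. The firing fraction increases with the scale, which is what will give part (ii).

\begin{claim}[One block]\label{clm:block}
A block never runs out of tickets. Each slot belongs to $N_t$ for at most $(L-2)\theta$ of its light steps. If $J$ fires, its report meets $N_t$ for all its heavy steps $t$, apart from at most $\delta|J|$ steps, which we call its \emph{failures}.
\end{claim}

\begin{proof}
The number of tickets is at most $\sum_y2^{\cnt(y)/\theta}$, which starts at $m$. Since $2^{1/\theta}-1\le1/\theta$, a light step increases this sum by at most $2m/(2^i\theta)$. So it never exceeds $3m<|\FF_2^p|$.

A slot in $N_t$ for a light step $t$ owns fewer than $m$ tickets. Its counter is then below $\theta\log m\le(L-2)\theta$, which proves the second statement.

By Fact~\ref{fact:hit}, the average score is at most $\delta|J|$, and hence so is the least score.
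\end{proof}

\begin{claim}[Threads are short]\label{clm:short}
Let $J$ be a completed block of scale $i$, or let $J=[T]$ and $i=L$. Any $j$ disjoint threads together have at most $(i\eps+L\delta)|J|+jL^2\theta$ steps in $J$.
\end{claim}

\begin{proof}
Consider the completed blocks of scale less than $i$ contained in $J$. They form a laminar family. \emph{Mark} all failures of those that fired, and all heavy steps of the inclusion-maximal silent ones. There are at most $\delta|J|$ failures per scale. The maximal silent blocks are disjoint, and less than an $i\eps$ fraction of each is heavy. So at most $(i\eps+L\delta)|J|$ steps are marked.

It remains to show that a thread $I$ meeting $J$ has at most $L^2\theta$ unmarked steps in $J$. Let $t^*=\max(I\cap J)$. By binary expansion, the steps of $J$ before $t^*$ split into at most $L$ blocks of the family, followed by fewer than $\theta$ steps. Let $J'$ be one of these blocks. It ends before $\max I$.

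If $J'$ fired, then by (b) its report misses $N_t$ for all $t\in I\cap J'$. So every unmarked step of $I\cap J'$ is light in $J'$. If $J'$ is silent, then every unmarked step of $I\cap J'$ is light in the maximal silent block containing $J'$. In both cases, (a) and Claim~\ref{clm:block} bound the number of these steps by $(L-2)\theta$. The total is at most $L(L-2)\theta+\theta\le L^2\theta$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:det}]
Claim~\ref{clm:short} with $J=[T]$ gives $T-z\le T/2+kL^2\theta$. This is (i).

For (ii), let $J$ be a block of scale $i$ that fires. Let $z_J$ count its steps outside the threads. Let $j_J$ count the threads having a step $t\in J$ for which $N_t$ meets the report of $J$. The report meets at least $((i+1)\eps-\delta)|J|$ of the sets read in $J$. Applying Claim~\ref{clm:short} to those $j_J$ threads,
\[
\bigl((i+1)\eps-\delta\bigr)|J|\le z_J+(i\eps+L\delta)|J|+j_JL^2\theta .
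\]
Since $(L+1)\delta\le\eps/2$, we get $|J|\le8L(z_J+j_JL^2\theta)$. The size of the report is therefore at most
\[
2^{8}L^4|J|/\theta\le2^{11}L^5\bigl(z_J/\theta+j_JL^2\bigr).
\]
A thread $I$ counted by $j_J$ is caught, and (b) forces $\max I\in J$. So it is counted at most once per scale. Hence $\sum_Jj_J\le Lk'$. Also $\sum_Jz_J\le Lz$, and (ii) follows.

There are $L$ active blocks, each using $O(m)$ words. A score update is one convolution over $\FF_2^p$. This takes $O(mL)$ time by the Walsh--Hadamard transform.
\end{proof}

\subsection{Covering at One Radius}

Fix integers $\kappa\le2n$ and $b\ge\sigma\ge2$, with $\sigma\le n^{1/15}$. Here $\kappa$ bounds the number of clusters, $\sigma$ controls the memory, and $b$ is the ratio between consecutive levels. Let $m$ be the least power of two with
\[
m\ge4BL^2\sigma\kappa .
\]
Then $4m\le2^L$ for large $n$. Define $q_1=1$ and $q_{j+1}=\alpha(q_j+1)$. By induction, $q_j\le j\alpha^j$.

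\medskip\noindent\textbf{Construction.}
A \emph{cover} has a radius $r>0$ and an integer parameter $\tau\ge1$. Let $h=1+\lceil\log_b\tau\rceil$ and $\theta_\ell=\min\{b^\ell,\tau\}$, so that $\theta_0=1$ and $\theta_{h-1}=\tau$.

The cover keeps initially empty caches $A_1,\dots,A_h$ of past points. The top cache $A_h$ is unbounded, and each other cache has $m$ slots. An insertion into a full cache first empties it. We call this a \emph{flush}. Each level $1\le\ell<h$ has a detector with threshold $\theta_\ell$ on the slots of $A_\ell$. It is restarted after every step that flushes $A_\ell$ or $A_{\ell+1}$.

The \emph{level} of an arriving point $x$ is the largest $\ell$ with $d(x,A_\ell)\le q_{2\ell-1}r$, or $0$ if there is none.
\begin{itemize}
\item If $\ell=h$, do nothing. The point is \emph{covered}. Points of all other levels are \emph{missed}.
\item If $\ell=0$, insert $x$ into $A_1$.
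\item Otherwise, give detector $\ell$ the slots of all $y\in A_\ell$ with $d(x,y)\le q_{2\ell}r$. Copy the point in each reported nonempty slot into $A_{\ell+1}$.
\end{itemize}

\begin{lemma}[Cover]\label{lem:cover}
Partition the steps so far into $k\le\kappa$ \emph{clusters}, each of diameter at most $r$, and $z$ \emph{outliers}. Then $|A_h|\le B(z/\tau+k)$, and the number of missed points is at most
\[
4(b/\sigma)z+2k+36kL^2(\tau-1).
\]
\end{lemma}

\begin{proof}
Let $W_\ell$ count the steps of level $\ell$, and $z_\ell$ the outliers among them. Let $\phi_\ell$ count the flushes of $A_\ell$, so $\phi_h=0$. For a level $\ell<h$, cut the stream into \emph{periods} after each step that flushes $A_{\ell+1}$. If $\ell\ge1$, cut further into \emph{epochs} after each step that flushes $A_\ell$. An epoch is one run of detector $\ell$.

\emph{Level $0$.} While a point of a cluster is in $A_1$, all arrivals from that cluster have positive level. So a cluster has at most one step of level $0$ per period, and
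\begin{equation}\label{eq:w0}
W_0\le z_0+k(1+\phi_1).
\end{equation}

\emph{Clusters are threads.} Let $1\le\ell<h$, and consider the level-$\ell$ steps of one cluster in one epoch. The first of these points is within $q_{2\ell-1}r$ of some $y\in A_\ell$. The whole cluster is then within $\alpha(q_{2\ell-1}+1)r=q_{2\ell}r$ of $y$. This gives (a).

Now suppose a report at step $u$ meets the set submitted for one of these points, at step $u$ or earlier. The point copied from a common slot into $A_{\ell+1}$ is within $\alpha(q_{2\ell}+1)r=q_{2\ell+1}r$ of the whole cluster. So the cluster has no step of level $\ell$ after $u$ in the same period. This gives (b). It also shows that each cluster has at most one caught thread per period.

\emph{Flushes.} By Lemma~\ref{lem:det}(ii), or by \eqref{eq:w0} when $\ell=0$, the number of insertions into $A_{\ell+1}$ is at most
\[
B\bigl(z_\ell/\theta_\ell+k(1+\phi_{\ell+1})\bigr).
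\]
For $\ell=h-1$, this is the bound on $|A_h|$. For smaller $\ell$, there are at least $m\phi_{\ell+1}$ insertions, and $Bk\le m/2$. Hence, for all $0\le\ell<h$,
\begin{equation}\label{eq:flush}
\phi_{\ell+1}\le1+\frac{2Bz_\ell}{m\theta_\ell}.
\end{equation}

\emph{Misses.} By \eqref{eq:w0} and \eqref{eq:flush}, $W_0\le2z_0+2k$. For $1\le\ell<h$, sum Lemma~\ref{lem:det}(i) over the at most $1+\phi_\ell+\phi_{\ell+1}$ epochs. Using \eqref{eq:flush}, $\theta_\ell\le b\theta_{\ell-1}$ and the choice of $m$,
\[
W_\ell\le2z_\ell+2kL^2\theta_\ell(1+\phi_\ell+\phi_{\ell+1})
\le2z_\ell+6kL^2\theta_\ell+\frac{bz_{\ell-1}+z_\ell}{\sigma}.
\]
The sum $\sum_{\ell=1}^{h-1}\theta_\ell$ is empty if $\tau=1$, and is at most $3\tau\le6(\tau-1)$ otherwise. Summing over $\ell$ and using $b\ge\sigma$ completes the proof.
\end{proof}

\subsection{The Summary}

Run one cover for each radius $r=2^{-i}f$, $0\le i\le\lceil\log n\rceil$, with $\tau_r=\lceil f/(rL^3)\rceil\le n$. Let $Y$ be the union of the top caches. It only grows. Put
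\[
H=1+\lceil\log_bn\rceil,\qquad R=2H\alpha^{2H}.
\]
A point covered at radius $r$ is within distance $Rr$ of $Y$.

\begin{lemma}[Summary]\label{lem:sum}
For every $F\subseteq\Mm$ with $1\le|F|\le\kappa$,
\[
\sum_te_t=O(Rb/\sigma)\cdot\cost(F),\qquad|Y|=O(L^{11})\cdot\cost(F)/f,
\]
where the sum and the cost refer to the points the summary has read. Apart from the top caches, the summary uses $O(\sigma\kappa L^{13})$ words. The bound on $|Y|$ holds even when entries are counted with multiplicity.
\end{lemma}

\begin{proof}
Let $k=|F|$ and $\rho_t=d(x_t,F)$. At radius $r$, let the outliers be the $z_r$ steps with $\rho_t>r/(2\alpha)$. Cluster the other steps by their nearest point of $F$. These clusters have diameter at most $r$. Summing a geometric series for each $t$ gives
\[
\sum_rrz_r\le4\alpha\sum_t\rho_t .
\]

If $x_t$ is missed at no radius, then $e_t\le Rf/n$. Otherwise let $r$ be the largest radius at which it is missed. Either $r=f$ or $x_t$ is covered at radius $2r$, and in both cases $e_t\le2Rr$. There are at most $L$ radii, and $r(\tau_r-1)\le f/L^3$. Lemma~\ref{lem:cover} therefore gives
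\[
\sum_te_t\le Rf+2R\Bigl(16\alpha\frac b\sigma\sum_t\rho_t+4kf+36kf\Bigr).
\]
The same lemma gives
\[
|Y|\le\sum_rB(z_r/\tau_r+k)\le B\Bigl(\frac{4\alpha L^3}{f}\sum_t\rho_t+Lk\Bigr).
\]
Finally, there are at most $L^2$ bounded caches. Each uses $O(mL)$ words together with its detector, and $m=O(\sigma\kappa L^{10})$.
\end{proof}

\subsection{The Upper Bounds}

\noindent\textbf{The sketch.}
\emph{Stage $\kappa$} consists of the steps $t$ for which $\kappa$ is the least power of two exceeding $K_{t-1}$. At the start of a stage, discard the summary and the deposits, and start a new summary with parameter $\kappa$. Keep the facilities and the clock. Give each point first to the summary and then to the opening rule.

\begin{theorem}[Upper bounds]\label{thm:upper}
Let $\log^{15}n\le s\le n$. For suitable $\sigma$, $b$ and $\mu$, the sketch uses at most $sK_t$ words and $sK_t\cdot\polylog(n)$ time at step $t$. Its competitive ratio is $O(\log n/\log\log s)$ for $\alpha=1$, and $O(\log n/\log\log s)+2^{O(\psi)}\sqrt{\log s}$ for fixed $\alpha>1$.
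\end{theorem}

\begin{proof}
Take $\sigma=\lfloor s^{1/15}\rfloor$ and $\mu=2(\log s)^{1/4}$.

\emph{Resources.} In stage $\kappa$ we have $K_t\le\kappa\le2K_t$. Apply Lemma~\ref{lem:sum} with $F=S_t$. Its cost is at most $fK_t+Q_t\le2f\kappa$, by Lemma~\ref{lem:charge}. So $|Y|=O(\kappa L^{11})$, and the total memory is
\[
O(\sigma\kappa L^{13})=O(s^{14/15}K_t)\le sK_t .
\]
A step scans the stored points and updates or initializes at most $L^2$ detectors. This gives the time bound.

\emph{Cost.} Let $F$ be optimal, and let $\kappa$ be the largest power of two not exceeding the final count $K$. Then $C\le2fK<4f\kappa$. If $\kappa=1$ or $\kappa<|F|$, this is at most $4\,\OPT$. Otherwise stage $\kappa$ opened $\kappa/2$ facilities, and Lemmas~\ref{lem:charge} and~\ref{lem:sum} apply to that stage with $F$. They give
\[
C<4f\kappa=O\bigl(\log_\mu n+\mu^2Rb/\sigma\bigr)\cdot\OPT .
\]
The first term is $O(\log n/\log\log s)$.

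\emph{Choice of $b$.} For $\alpha=1$, take $b=\sigma$. Then $R=O(\log n/\log s)$, so the second term is $O(\log n/\sqrt{\log s})$, which is $O(\log n/\log\log s)$.

For $\alpha>1$, take $b=\max\{\sigma,2^{\lceil\sqrt{\log n}\rceil}\}$. Then $H=O(\psi)$ and $R=2^{O(\psi)}$. If $b>\sigma$, then $\log s=O(\sqrt{\log n})$, and so $\psi=\Omega(\sqrt{\log n})$. Hence $b/\sigma=2^{O(\psi)}$ in all cases.
\end{proof}

\section{The Lower Bounds}\label{sec:lower}

In this section we identify each point with its arrival time.

\subsection{Hiding a Hub}

Run a deterministic algorithm on points $1,\dots,n'$ under a metric $a$, which we call the \emph{apparent} metric. The \emph{lifetime} $T_u$ of $u$ is the number of arrivals that occur while $u$ is stored. These arrivals are $u+1,\dots,u+T_u$. Let
\[
r_u=\max_{u\le v\le u+T_u}a(u,v).
\]

\begin{lemma}[Hiding lemma]\label{lem:hide}
Let $\alpha\ge1$ and $\eta>0$, and put
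\[
\rho_v=\max\Bigl\{\eta,\ \max_u\bigl(r_u-\alpha\,a(u,v)\bigr)\Bigr\}.
\]
There is an $\alpha$-semi-metric on the stream and one more point $o$ under which the algorithm pays the same cost as under $a$, while $\OPT\le f+\sum_v\rho_v$.
\end{lemma}

\begin{proof}
Set $d(o,v)=d_0(o,v)=\rho_v$. For $u\ne v$, set
\[
d(u,v)=\min\{a(u,v),\ \rho_u+\rho_v\},\qquad d_0(u,v)=\min\{\alpha\,a(u,v),\ \rho_u+\rho_v\}.
\]
The function $\rho$ is a maximum of $\alpha$-Lipschitz functions, so $|\rho_u-\rho_v|\le\alpha\,a(u,v)$. It follows that $d_0$ is the shortest-path metric of the graph with edges $uv$ of length $\alpha\,a(u,v)$ and edges $ov$ of length $\rho_v$. Since $d\le d_0\le\alpha d$, the function $d$ is an $\alpha$-semi-metric.

Suppose that $u<v$ are available to the algorithm at the same step of the run under $a$. Then $u$ was stored when $v$ arrived. So $\rho_u\ge r_u\ge a(u,v)$, and $d(u,v)=a(u,v)$. By induction on time, the runs under $d$ and under $a$ coincide. Their routing costs agree because facilities are stored. Taking $F=\{o\}$ bounds $\OPT$.
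\end{proof}

\subsection{Metrics}

\begin{theorem}\label{thm:lowmetric}
Fix $c\ge1$ and let $\log n\le s\le n$. Every deterministic $(s,c)$-bounded algorithm in the oracle model has competitive ratio $\Omega(\log n/\log\log s)$ on metric streams of length at most $n$.
\end{theorem}

\begin{proof}
\emph{Layout.} Let $\mu=\lceil\ln s\rceil$ and $f=n_1=\lfloor\sqrt n\rfloor$. Let $P$ be the largest integer with $n_1\mu^P\le n$, so $P=\Theta(\log n/\log\log s)$. The stream has $P$ phases. Phase $j$ has $n_j=n_1\mu^{j-1}$ points and scale $\lambda_j=\mu^{-j}$. Put
\[
g(t)=\min\Bigl\{1,\frac{\ln(1+t)}{\ln(1+n_1)}\Bigr\}.
\]
For $u$ and $v$ in phase $j$, let $a(u,v)=\lambda_jg(|u-v|)$. For $u$ in phase $j$ and $v$ in a later phase, let $a(u,v)=\lambda_j$.

This is a metric. Within a phase, $g$ is nondecreasing and subadditive. A triangle that meets several phases, the earliest being $j$, has two sides equal to $\lambda_j$ and a third that is at most $\lambda_j$.

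End the stream as soon as the algorithm has at least $P$ facilities. Before each arrival, it then stores at most $M=sP^c\le s^{c+1}$ points.

\emph{The algorithm's cost.} If the stream ends early, the cost is at least $Pf$. Otherwise each phase costs at least $f$. Indeed, the first phase opens a facility, and a later phase $j$ without an opening pays at least $n_j\lambda_{j-1}=f$ in routing. So $C\ge Pf$ in both cases.

\emph{The optimum.} Apply Lemma~\ref{lem:hide} with $\alpha=1$ and $\eta=f/n$. A point $u$ of phase $i$ has $r_u\le\lambda_i$. Hence $r_u-a(u,v)\le0$ whenever $v$ lies in a different phase.

Fix a phase $j$. For $u$ in it, put $T'_u=n_1$ if $u$ is stored when phase $j+1$ begins, and $T'_u=T_u$ otherwise. Then $r_u\le\lambda_jg(T'_u)$. At most $M$ points are of the first kind, and the lifetimes of the others total at most $Mn_j$. So, summing over the phase,
\[
\sum_u(1+T'_u)\le3Mn_j .
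\]
Let $y\ge0$, and suppose that $v$ in phase $j$ has $\rho_v>\eta+y\lambda_j/\ln(1+n_1)$. Then some $u$ in the phase has $g(T'_u)-g(|u-v|)>y/\ln(1+n_1)$. This implies
\[
1+|u-v|<(1+T'_u)e^{-y}.
\]
Each $u$ accounts for at most $2(1+T'_u)e^{-y}$ such points $v$, so there are at most $6Mn_je^{-y}$ of them. Integrating over $y$,
\[
\sum_{v\text{ in phase }j}(\rho_v-\eta)
\le\frac{n_j\lambda_j}{\ln(1+n_1)}\int_0^\infty\min\{1,6Me^{-y}\}\,dy
=\frac f\mu\cdot\frac{1+\ln(6M)}{\ln(1+n_1)}=O\Bigl(\frac f{\log n}\Bigr).
\]
There are $P\le\log n$ phases, so $\OPT=O(f)$. The ratio is $\Omega(P)$.
\end{proof}

\subsection{Semi-Metrics}

\begin{theorem}\label{thm:lowsemi}
Fix $\alpha>1$ and $c\ge1$, and let $\log n\le s\le n$. Every deterministic $(s,c)$-bounded algorithm in the oracle model has competitive ratio $2^{\Omega(\psi+\log\log n)}$ on $\alpha$-semi-metric streams of length at most $n$.
\end{theorem}

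\begin{proof}
\emph{Layout.} Let
\[
\gamma=\min\Bigl\{\frac{\ln\alpha}{2\ln s},\ \sqrt{\frac{\ln\alpha}{2(c+1)\ln n}}\Bigr\}.
\]
Then $\gamma\log n=\Theta(\psi)$, and $\gamma\le1/4$ for large $n$. Take $f=n$ and the metric $a(u,v)=|u-v|^\gamma$ on $[n]$. End the stream as soon as the algorithm has at least $n^\gamma$ facilities. Before each arrival it stores at most $M=sn^{c\gamma}$ points, so $\sum_uT_u\le Mn$.

The choice of $\gamma$ makes $\alpha^{1/(2\gamma)}$ at least $s$ and at least $n^{(c+1)\gamma}$. Multiplying the two bounds,
\begin{equation}\label{eq:gamma}
\alpha^{1/\gamma}\ge Mn^\gamma .
\end{equation}

\emph{The algorithm's cost.} If it opens at least $n^\gamma$ facilities, it pays at least $n^{1+\gamma}$. Otherwise, at most $(2\sqrt n+1)n^\gamma\le n/2$ points have an index within $\sqrt n$ of the index of a facility. Every other point pays at least $n^{\gamma/2}$. In both cases $C\ge n^{1+\gamma/2}/2$.

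\emph{The optimum.} Apply Lemma~\ref{lem:hide} with $\eta=\alpha$. Here $r_u=T_u^\gamma\le n^\gamma$. If $\rho_v>\alpha$, then some $u$ has $T_u^\gamma-\alpha|u-v|^\gamma>\alpha$. This forces
\[
T_u>\alpha^{1/\gamma}\qquad\text{and}\qquad|u-v|<T_u\alpha^{-1/\gamma}.
\]
Each $u$ thus accounts for at most $3T_u\alpha^{-1/\gamma}$ such points $v$, and each of them has $\rho_v\le n^\gamma$. By \eqref{eq:gamma},
\[
\OPT\le n+\alpha n+3Mn\,\alpha^{-1/\gamma}\,n^\gamma\le(4+\alpha)n .
\]
The ratio is $\Omega(n^{\gamma/2})$. Metrics are $\alpha$-semi-metrics, so the ratio is also $\Omega(\log n/\log\log n)$ by Theorem~\ref{thm:lowmetric}. The geometric mean of these two bounds gives the claim.
\end{proof}

\subsection{Extensions}

\begin{remark}[Approximate distances]\label{rem:approx}
Suppose costs are measured in a metric $d_0$, but the oracle returns a fixed symmetric function $d$ with $d\le d_0\le\alpha d$. Then $d$ is an $\alpha$-semi-metric, so Theorem~\ref{thm:upper} applies with a further factor $\alpha$. Lemma~\ref{lem:hide} produces exactly such a pair, with the same distances to the hub. So Theorem~\ref{thm:lowsemi} applies as well.
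\end{remark}

The metric lower bound does not depend on concealing the space. Consider an algorithm designed for one fixed metric space $\Mm$. Its state is a list of stored arrivals, in order of arrival, together with $\omega$ bits. At each step it chooses which of the stored and arriving points to open and to keep, and chooses its new bits. This action may be any function of its state and the arriving element of $\Mm$.

\begin{cor}[Known space]\label{cor:known}
For $n,s,c$ as in Theorem~\ref{thm:lowmetric} and every $\omega$, there are a finite metric space $\Mm$ and a price for which every such $(s,c)$-bounded algorithm has ratio $\Omega(\log n/\log\log s)$.
\end{cor}

\begin{proof}
The metric built in Theorem~\ref{thm:lowmetric} is determined by the stream length and the lifetimes, so there are finitely many possibilities. Order each by arrival time, with the hub last. Let $U$ be the ordered disjoint union of all of them and of the apparent metric, with one large common distance between the parts.

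Ne\v{s}et\v{r}il \cite{Nes07} proved the following. For all finite ordered metric spaces $A$ and $U$ and any finite number of colors, there is a finite ordered metric space in which every coloring of the copies of $A$ is constant within some copy of $U$. Here copies preserve order and distances. Apply this successively to all subspaces $A$ of $U$. We obtain a space $\Mm$ in which every coloring of subsets, with a prescribed number of colors, has a copy of $U$ where the color depends only on the ordered isometry type.

Color each subset $\{p_1<\dots<p_j\}$ with $j\le n$ by the following table. For each value of the $\omega$ bits, it lists the algorithm's action, in terms of the indices $1,\dots,j$, when $p_1,\dots,p_{j-1}$ are stored and $p_j$ arrives. The number of colors depends only on $n$ and $\omega$.

On increasing streams within the resulting copy of $U$, the action depends only on the bits and on the distances among stored and arriving points. This is the only property of the oracle model used in Lemma~\ref{lem:hide}. The copy contains the apparent stream and every possible hard instance, so the proof of Theorem~\ref{thm:lowmetric} applies.
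\end{proof}

\section{Comparison with Randomized Sketches}\label{sec:rand}

An \emph{adaptive generator} chooses each point of a nonempty stream of length at most $n$ from a fixed space, knowing all earlier coins. The \emph{inflation} and \emph{deflation gaps} of \cite{CGMS26} are the worst-case ratios, in the two directions, between the expected cost of that run and of a replay with independent coins. Bateni et al.\ \cite{BEF23} separated such generators from adversaries that choose the metric adaptively, for the update time of dynamic clustering. Section~\ref{sec:lower} and part (i) below give a related separation for OFL and memory.

\begin{prop}\label{prop:rand}
Fix $\alpha\ge1$, let $\beta=\log n/\log\log n$, and let $\OPT_t$ be the optimum for the first $t$ points.
\begin{enumerate}
\item[(i)] There is a randomized sketch with the following guarantee against every adaptive generator. With probability at least $1-n^{-2}$, at all times $t$ it uses $O(K_t\log^2n)$ words and has cost $O(\beta)\,\OPT_t$. Its expected cost is $O(\beta)\,\mathbb{E}[\OPT]$.
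\item[(ii)] If a facility may be opened, and paid for, at an already occupied location, the sketch can also be given inflation and deflation gaps $O(1)$.
\end{enumerate}
\end{prop}

\begin{proof}
(i) Let $Y$ be the center set of an internal Meyerson sketch with price $f'=f/L^2$. Apply the opening rule with $\mu=(\log n)^{1/4}$ and no stages. Put $D'_u=\min\{f',d(x_u,Y_{u-1})\}$. The point $x_u$ joins $Y$ with conditional probability $D'_u/f'$, and $e_u\le D'_u$.

Fix a step $v$ and a radius $r=2^{-i}f$ with $0\le i\le\lceil\log n\rceil$. Consider the steps $u\ge v$ with $d(x_u,x_v)\le r$. Whether $u$ is such a step is decided before its coin is drawn. So $\exp(\sum D'_u/f')$ over these steps, multiplied by the indicator that none of them has joined $Y$, is a supermartingale. Except with probability $e^{-L}$, their $D'_u$ total at most $Lf'$ before the first of them joins $Y$. Assume this for all of the at most $nL$ pairs $(v,r)$.

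Let $F$ be optimal for the first $t$ points, and let $\rho_u=d(x_u,F)$. If $2\alpha\rho_u>f$, then $D'_u\le2\alpha\rho_u$. Group the other points by their nearest point of $F$ and by the least listed radius $r\ge2\alpha\rho_u$. Then $r\le4\alpha\rho_u+f/n$, and a group lies within distance $r$ of its first point $x_v$. The group contributes at most $(L+1)f'$ up to and including the step at which a point of that ball joins $Y$. Afterwards it contributes at most $2\alpha r$ per point. There are at most $L|F|$ groups, so
\[
\sum_{u\le t}D'_u=O(\OPT_t).
\]
Lemma~\ref{lem:charge} now gives cost $O(\beta)\,\OPT_t$.

By the time-uniform fair-count lemma of \cite[Section~4.3]{CGMS26}, except with probability $n^{-3}$ we have $|Y_t|\le2\sum_{u\le t}D'_u/f'+6\ln n$ for all $t$. This is $O(L^2K_t)$, since $\OPT_t\le2fK_t$. The total failure probability is at most $n^{-2}$. The cost never exceeds $nf$, which gives the bound in expectation.

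(ii) Assign each $x_u$ to its nearest point of $Y_u$, and weight $Y$ by these assignments. Let $V_t$ be $\sum_{u\le t}e_u$ plus the optimal facility location cost of the weighted set $Y_t$, with price $f$ and facilities in $Y_t$. It can be computed by exhaustive search within the same space. The relaxed triangle inequality gives $\OPT_t\le\alpha V_t$. It also gives $V_t=O(\OPT_t)$ on the event of part (i), by moving each optimal facility to its nearest point of $Y_t$.

Add the rule that $x_t$ is opened whenever $fK_{t-1}<\beta V_t$. On the event of part (i), we still have $K_t=O(\beta\,\OPT_t/f)$. With $\OPT_0=0$, define
\[
\Phi_t=\min_{0\le u\le t}\bigl(\beta\,\OPT_u/f+t-u\bigr).
\]
Since $K_t\le K_u+t-u$ for all $u\le t$, we get $K_t=O(\Phi_t)$. Conversely, let $u\le t$ be the last step without an opening, or $0$ if there is none. Then $K_u\ge\beta\,\OPT_u/(\alpha f)$ and $K_t=K_u+t-u$, so $K_t\ge\Phi_t/\alpha$.

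The quantity $\Phi_t$ depends only on the stream. Also $1\le\Phi_t,K_t\le n$, and the cost lies between $fK_t$ and $2fK_t$. So the adaptive run and its replay both have expected cost $\Theta(f\,\mathbb{E}[\Phi])$, where $\Phi$ is evaluated at the end of the stream.
\end{proof}

\section{Discussion and Open Problems}\label{sec:disc}

\paragraph{Very small memory.}
We did not optimize the exponent $15$, but the detector has a polylogarithmic overhead. Our upper bounds therefore do not reach the memory of the Meyerson sketch itself.

\begin{openprob}
Can a deterministic algorithm with $O(K)$ words be $O(\log n/\log\log\log n)$-competitive in general metrics?
\end{openprob}

\paragraph{Structured spaces.}
Our hard spaces are synthetic. Theorem~\ref{thm:lowsemi} also relies on oracle access, since an algorithm that could evaluate $d_0$ would use that metric instead. Neither lower bound is proved for Euclidean or squared Euclidean distances.

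\begin{openprob}
What is the deterministic tradeoff between memory and competitive ratio in high-dimensional Euclidean space, when only input points may be stored?
\end{openprob}

\paragraph{Small gaps without waste.}
Proposition~\ref{prop:rand}(ii) obtains constant gaps by opening facilities it does not need. A stricter benchmark would compare costs stream by stream.

\begin{openprob}
Is there a $\poly(K,\log n)$-space sketch with constant adaptivity gaps whose expected cost on every fixed stream is within a constant factor of the Meyerson sketch's?
\end{openprob}

\end{document}
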